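# THAW – The round complexity of row-, column- and doubly-stochastic weight design over directed graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimization methods over directed graphs are classified by their weights. Row-stochastic weights are regarded as easy to obtain, column-stochastic weights as requiring out-degrees, and doubly-stochastic weights as out of reach. We turn this hierarchy into a theorem. Consider $n$ agents that broadcast $O(\log n)$-bit messages over an unknown bounded-degree digraph of diameter $D$ and must construct weights with polynomial mixing time. Row-stochastic weights take $O(D)$ rounds. Column-stochastic weights take $\widetilde\Theta(\sqrt{nD})$ rounds if the agents know their out-degrees and $\widetilde\Theta(n)$ rounds otherwise. Doubly-stochastic weights take $\widetilde\Theta(n)$ rounds in both cases. More precisely, with known out-degrees, column-stochastic weights with mixing time $\tau$ take $\widetilde\Theta(\sqrt{nD}+nD/\tau)$ rounds. The lower bounds hold for all randomized algorithms. The main upper bound comes from a new algorithm, THAW, which applies to every strongly-connected digraph and needs no acknowledgments.

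## I. Introduction

In distributed optimization, $n$ agents cooperate to solve
$$\min_{\mathbf x\in\mathbb R^p}\ \frac1n\sum_{i=1}^n f_i(\mathbf x),$$
where only agent $i$ has access to $f_i$. First-order methods alternate gradient steps with multiplication by a weight matrix supported on the communication graph. Distributed gradient descent [2] and gradient tracking [3] use doubly-stochastic weights. Push-sum [4] and its descendants [5], [6] use column-stochastic weights, and $\mathcal{AB}$ [7] uses them together with row-stochastic ones. The method of Mai and Abed [8] and FROST, due to Xin, Xi and Khan [1], use row-stochastic weights alone.

The case for FROST rests on a comparison of these three types. Its authors observe that an agent can choose row-stochastic weights by itself, that column-stochastic weights require out-degrees, and that doubly-stochastic weights are unavailable over general digraphs. This comparison cannot be about existence, since every strongly-connected digraph with self-weights supports all three types. It is about the cost of finding weights over one-way links.

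The weights must also be good. The guarantees of all these methods degrade as the weights mix more slowly; see [9], [10] for recent bounds. The usual uniform weights can have an exponential mixing time. We therefore ask how many rounds the agents need to construct weights of each type that mix in polynomial time.

For bounded-degree digraphs with diameter bound $C\log n\le D\le cn$, we obtain the following answer.

| Weights | Out-degrees unknown | Out-degrees known |
|---|---|---|
| Row-stochastic | $O(D)$ | $O(D)$ |
| Column-stochastic | $\widetilde\Theta(n)$ | $\widetilde\Theta(\sqrt{nD})$ |
| Doubly-stochastic | $\widetilde\Theta(n)$ | $\widetilde\Theta(n)$ |

The first row and the $\widetilde O(n)$ upper bounds are elementary. The lower bound for unknown out-degrees follows from work of Drucker, Kuhn and Oshman [15]. Our contributions concern known out-degrees:

- **A sublinear construction** (Theorem 1). On any strongly-connected digraph with $m$ links, the agents construct a column-stochastic matrix in $\widetilde O(\min\{\sqrt{mD},D\sqrt n\})$ rounds, and its mixing time obeys the same bound.
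- **Matching lower bounds** (Theorem 2). The whole trade-off between design time and mixing time in Theorem 1 is optimal on bounded-degree graphs. Doubly-stochastic weights need nearly linear time even at logarithmic diameter. Below the thresholds in the table, the worst-case mixing time is $2^{\Omega(D)}$.

Thus, out-degree knowledge can reduce the cost of column-stochastic weights quadratically, but it does not reduce the cost of doubly-stochastic weights.

**Notation:** The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide powers of $\log n$. We use $c$ and $C$ for sufficiently small and sufficiently large absolute constants, and set $L=\lceil C\log_2 n\rceil$. A quantity is *negligible* if it is at most $(nL)^{O(1)}2^{-\Omega(L)}$. An event holds *with high probability* (w.h.p.) if its complement has negligible probability. A *word* has $O(\log n)$ bits. Measures are row vectors. For a matrix $P$ and an index set $U$, the matrix $P_U$ is $P$ with the rows in $U$ set to zero.

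Section II formulates the problem and Section III reviews related work. Section IV gives the algorithms and Section V analyzes THAW. Section VI proves the lower bounds, and Section VII concludes.

## II. Problem Formulation

The agents $\mathcal V=\{1,\dots,n\}$ communicate over a fixed digraph $\mathcal G$. A link $j\to i$ means that $i$ hears $j$. Degrees do not count the agent itself.

**Assumption 1.** The graph is strongly-connected, with at most $m\le n^2$ links and diameter at most $D\le n$.

**Assumption 2.** In each synchronous round, every agent broadcasts one $b$-bit message and receives the message of each in-neighbor. Local computation and private randomness are free. Our algorithms use $b=\Theta(\log n)$.

**Assumption 3.** Each agent knows its identifier and the numbers $n,m,D$.

**Assumption 4.** Each agent knows how many out-neighbors it has, but not who they are.

Assumptions 1–3 hold throughout. We say explicitly when Assumption 4 is used.

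Under broadcast, weights are applied by the receiver. A *weight design algorithm* therefore ends with each agent $i$ producing row $i$ of a nonnegative matrix, supported on $i$ and its in-neighbors. Let $P$ be this matrix if it is row-stochastic, and its transpose if it is column- or doubly-stochastic. The *mixing time* $t_{\rm mix}$ is the least $t$ such that any two rows of $P^t$ are within total variation distance $1/2$.

**Problem.** Given a type of weights and a target $\tau$, produce with probability at least $2/3$ a primitive matrix of that type with $t_{\rm mix}\le\tau$, in as few rounds as possible.

## III. Related Work

### A. Doubly-stochastic weights

Over digraphs, doubly-stochastic weights are usually obtained by weight balancing, in which agents adjust link weights until inflow equals outflow everywhere. Distributed algorithms for this task include [11], [12] and, with quantized messages, [13]. We know of no earlier lower bound that grows polynomially with $n$ at small diameter when out-degrees are known.

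### B. Column-stochastic weights

The standard rule $b_{ij}=1/(1+d_j^{\rm out})$ takes one round, but its worst-case guarantees are exponential in $n$ [5]. Work on optimal rates [9] treats the matrix as given. Flooding the topology gives good weights in $O(m)$ rounds. We know of no earlier sublinear-time construction with a polynomial mixing guarantee.

Without out-degrees, Kuhn and Oshman [14] prove that exact counting takes $\Omega(n/b)$ rounds. Drucker, Kuhn and Oshman [15] prove a linear communication bound for task allocation and apply it to directed spanning trees. Both arguments hide the number of listeners from a sender, so they do not apply under Assumption 4.

### C. Techniques

Several of our tools are known. A local phase followed by a global phase is the pattern of sublinear spanning-tree algorithms [16]. Cycles serve as feedback channels in unidirectional networks in [17]. We also use lifted chains [18], random delays [19], voter-model duality [20], the determinant formula for loops [21], and stationary policies derived from occupation measures [22]. Our hard graphs attach long paths to a shallow tree, as in [23].

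The new ingredients are a potential function for removing traps, a way to discover traps within the bandwidth limit, and the hidden mazes of Section VI.

## IV. Algorithms for Weight Design

### A. Two elementary constructions

We use the following form of the random-delay method [19].

**Lemma 1.** *Suppose each of polynomially many words is to be flooded through a prescribed set of agents, who know that they belong to it. Suppose no agent must forward more than $N$ words. In $\widetilde O(N+r)$ rounds, w.h.p., each word travels $r$ hops inside its set along shortest paths.*

*Proof.* Each word starts in an independent uniform phase in $\{1,\dots,N\}$ and advances one hop per phase. The expected load of an agent in a phase is at most one. By the Chernoff bound, phases of $O(L)$ rounds suffice. ∎

**Proposition 1.** *Without Assumption 4, the agents can construct:*

*(a) primitive row-stochastic weights with $t_{\rm mix}\le D$, in $O(D)$ rounds;*

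*(b) primitive doubly-stochastic weights with $t_{\rm mix}=O(n^3\log n)$ and primitive column-stochastic weights with $t_{\rm mix}\le D$, in $\widetilde O(n)$ rounds w.h.p.*

*Proof.* (a) A flood from agent 1 gives each agent a parent in a shortest-path out-tree. Agent 1 is its own parent. Each agent puts weight $1-\frac1{4D}$ on its parent and spreads the rest evenly over itself and its in-neighbors. After $D$ steps, the chain is at agent 1 with probability at least $3/4$.

(b) Every agent floods its name and parent by Lemma 1, and the first receiver on each route appends its own name. Agent 1 thereby learns the out-tree and a shortest-path in-tree, and it floods both.

For each $v\ne1$, place weight $1/(4n)$ on every link of the tree walk $1\to v\to1$. Add these weights and complete the diagonal. The resulting matrix $W$ is primitive and doubly-stochastic, with $w_{ii}\ge1/2$. For $x$ of mean zero,
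$$\|x\|_2^2-\|Wx\|_2^2=\sum_i\sum_{j<k}w_{ij}w_{ik}(x_j-x_k)^2\ge\frac{(\max x-\min x)^2}{8n^2}\ge\frac{\|x\|_2^2}{8n^3}.$$
The first inequality is Cauchy–Schwarz along a path of used links. This gives the mixing bound. For the column-stochastic matrix, combine the in-tree with weight $1-\frac1{4D}$ and $W$ with weight $\frac1{4D}$, as in (a). ∎

### B. THAW (Tunnels for Hitting-time-Aware Weights)

Column-stochastic weights move mass along the links as a random walk. If this walk kept visiting new agents, a random set of about $n/s$ *sinks* would catch it within $s$ steps. Each sink could then be given a route to agent 1 at a cost of $O(D)$ rounds.

The obstacle is that the walk may circle inside small traps for an exponential time. However, the mass that returns to an agent in a trap can carry information about the trap. THAW uses this information to build a tunnel out.

**Plans.** During the construction, each agent holds a *base register*, identified with the agent, and possibly further registers. A *plan* is a stochastic matrix $P$ on the registers with two properties:

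- Each transition stays at an agent or follows a link.
- The holder of $z'$ knows $P(z,z')$ for every $z$.

Initially there are only base registers, each splitting evenly among its out-neighbors. This is a plan by Assumption 4. We write $M$ for the current number of registers. Fix
$$\theta=L^{-10},\qquad k=L^{14}.$$

For a horizon $H$ and a set $U$ of stopped registers, let
$$Q=2^{-1/H}P_U,\qquad G=\sum_{r\ge0}Q^r,\qquad \Phi(Q)=\sum_{r\ge1}\operatorname{tr}Q^r. \tag{1}$$
For $w\in U$, the entry $G(x,w)$ is the probability that the discounted walk from $x$ first meets $U$ at $w$. We call $\Phi$ the *loop weight*.

**Tunnels.** A *tunnel* for $w\in U$ follows a simple path of agents starting at the holder of $w$. It begins with $w$ itself and uses one new register at each later agent. Each of its registers passes everything to the next. The last one splits evenly among a nonempty set of base registers $y$, all satisfying $G(y,w)<\theta$. To *release* $w$ is to replace its row by the first step of the tunnel and remove $w$ from $U$.

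**Variants.** Traps are discovered by means of *tokens*. In the *sparse variant*, an agent creates one token per incoming link, and we set $K=m$. In the *general variant*, each agent creates one token, and $K=n$. The parameter $s$ is a power of two with $2\le s\le K$.

**Phase 1 (removing traps).** Start with an empty set $T$ of sinks. For $H=2,4,\dots,s$:

1. Apply Lemma 3 below to $2^{-2/H}P_T$ with $t=\lceil H/(2L)\rceil$. The resulting set $S$ is *pending*.
2. Run $L/\theta$ batches. In each batch, set $U=T\cup S$, take the census of Lemma 5, and search for tunnels by Lemma 6. Move to $T$ the pending registers that are heavy or for which no tunnel is found. Release each remaining pending register independently with probability $\theta$.

Finally, apply Lemma 3 to $2^{-1/s}P_T$ with $t=s$, and add the result to $T$.

**Phase 2 (routing).** Connect each sink to agent 1 by a shortest path.

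**Phase 3 (merging).** Merge the registers of each agent to obtain an $n\times n$ matrix.

The last two phases are specified in the proof of Theorem 1.

## V. Analysis

### A. Auxiliary relations

In this subsection, each agent has $\widetilde O(1)$ registers, as Lemma 8 will confirm. The matrices $Q,G$ are as in (1), with $H\le s$. We call $Q$ *$t$-short* if every row sum of $Q^t$ is at most $1/2$. It is always $H$-short.

Let $a\ge1$ be a polynomially bounded measure on the registers, with each entry known to its holder. Set
$$g=aG=a+gQ.$$
The *backward walk* at $z$ stops with probability $a(z)/g(z)$ and moves to $z'$ with probability $g(z')Q(z',z)/g(z)$.

**Lemma 2.** *Let $Q$ be $t$-short, $t\le s$. The agents can compute $g$ to negligible error in $\widetilde O(t)$ rounds. The backward walk from $z$:*

- *is at $v$ after $r$ moves with probability $g(v)Q^r(v,z)/g(z)$;*
- *stops at $v$ with probability $a(v)G(v,z)/g(z)$;*
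- *makes $tL$ moves with negligible probability.*

*Proof.* Iterate $g\leftarrow a+gQ$ for $tL$ steps. The remainder has mass at most $2t\|a\|_12^{-L}$. The two formulas follow by telescoping along paths. The last probability is at most $\|g\|_12^{-L}$. ∎

Backward walks can be simulated with forward communication. In one step of the *copying process*, every register independently draws one backward transition. If it draws $z'$, it copies the previous label of $z'$. The history of any label is then a backward walk, and each register sends only one label per step.

All real numbers are sent to $O(L)$ bits. In Phase 1, they enter only sampling probabilities and inequalities with inverse-polynomial slack. Rounding therefore has a negligible effect, and we suppress it.

We first show that a plan with small loop weight has small hitting sets.

**Lemma 3.** *For $1\le t\le H$, the agents can select in $\widetilde O(H)$ rounds a set $S$, disjoint from $U$, with*
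$$\mathbb E|S|\le 4L^2\,(M+\Phi(Q))/t,$$
*such that w.h.p. every row sum of $Q_S^t$ is at most $2^{-L/2}$.*

*Proof.* Let $\gamma(z)=\sum_{r<t}Q^r(z,z)\ge1$. Run the copying process with $a=1$. Each register starts with its own name as label, and a stop produces a blank label. Register $z$ picks an independent uniform $r_z\in\{0,\dots,t-1\}$ and is marked if it carries its own name after $r_z$ steps. By Lemma 2, this has probability $\gamma(z)/t$.

If distinct registers $z,z'$ are both marked, their backward paths are disjoint in space-time, because paths that meet have the same endpoint. Disjoint paths use independent draws. Summing over pairs of paths shows that the probability of marking both is at most the product of the two probabilities. By the second moment bound, a fixed set $X$ contains a mark with probability at least $\mu/(1+\mu)$, where $\mu=\sum_{z\in X}\gamma(z)/t$.

Let $S$ consist of the registers outside $U$ marked in any of $4L^2$ independent runs. The size bound follows from $\sum_z\gamma(z)\le M+\Phi(Q)$.

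Now consider the first $t$ positions of a forward $Q$-walk, independent of $S$. From any start, the expected number of visits to $z$ is at most $\gamma(z)$. Hence $\lceil2\gamma(z)\rceil$ visits have probability at most $1/2$. By the strong Markov property, $3L\gamma(z)$ visits have probability at most $2^{-L}$.

Outside an event of probability $M2^{-L}$, a walk surviving $t$ steps therefore visits a set $X$, disjoint from $U$, with $\mu\ge1/(3L)$. Each run marks a member of $X$ with probability at least $1/(4L)$. Every row sum of $Q_S^t$ thus has expectation at most $M2^{-L}+e^{-L}$. Markov's inequality and a union bound finish the proof. ∎

The next lemma moves long packets along the plan. Set $\rho_0=\theta/(4Ls)$.

**Lemma 4.** *Let $Q$ be $t$-short, $t\le s$. Suppose certain registers $v$, called senders, have $a(v)\ge t/2$ and hold packets of $\widetilde O(a(v))$ words. In $\widetilde O(s)$ rounds, w.h.p., every register $w$ obtains for every sender $v$ a number $\hat p(v,w)\ge0$ with*
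$$(1-2/L)\,G(v,w)-3\rho_0\,g(w)\le\hat p(v,w)\le G(v,w), \tag{2}$$
*and receives the packet of $v$ whenever $\hat p(v,w)>0$.*

*Proof.* Let $\rho(v,z)=G(v,z)/g(z)$, so that $\sum_v a(v)\rho(v,z)=1$. Run $\lceil L^4/(t\rho_0)\rceil$ independent copying processes of $tL$ steps each, starting from blank labels. A stop at $v$ produces the label $(v,a(v))$. This takes $\widetilde O(s)$ rounds.

Let $\hat\rho(v,z)$ be the frequency of $v$ among the final labels of $z$, divided by $a(v)$. By Lemma 2 and the Chernoff bound, w.h.p.,
$$|\hat\rho(v,z)-\rho(v,z)|\le\frac{\rho(v,z)+\rho_0}{10L}$$
for all senders $v$ and all $z$. Define
$$\hat p(v,w)=g(w)\max\{0,\ (1-1/L)\hat\rho(v,w)-2\rho_0\}.$$
Then (2) holds, and $\hat p(v,w)>0$ implies $\rho(v,w)\ge\rho_0$.

Register $z$ agrees to forward the packet of $v$ if $\hat\rho(v,z)\ge\rho_0/3$. It agrees whenever $\rho(v,z)\ge\rho_0/2$, and only if $\rho(v,z)\ge\rho_0/4$. The senders it serves have total $a$-weight at most $4/\rho_0$, so it forwards $\widetilde O(s)$ words.

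Suppose $\rho(v,w)\ge\rho_0$. The backward walk from $w$ stops at $v$ with probability at least $a(v)\rho_0$. By the strong Markov property, the probability that it meets a register that did not agree and then stops at $v$ is at most $a(v)\rho_0/2$. Walks of $tL$ moves have negligible probability. Hence some path from $v$ to $w$ of length at most $tL$ consists of registers that agreed. Lemma 1 delivers all packets in $\widetilde O(s)$ rounds. ∎

A stopped register must learn which agents drain into it. Sampling them one at a time would cost about $s^2$ rounds. We instead move tokens in batches whose size doubles with the distance.

**Lemma 5 (census).** *Let $H=2^J$ with $2\le H\le s$. Let the base registers hold at most $K$ tokens of $\widetilde O(1)$ words each. In $\widetilde O(s)$ rounds, the agents declare some registers of $U$ heavy, with expected number $\widetilde O((K+M+\Phi(Q))/s)$. Moreover, w.h.p.:*

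*(a) each non-heavy $w\in U$ receives $\widetilde O(s)$ tokens, including every token whose origin $x$ has $G(x,w)\ge\theta$;*

*(b) each token is received by at most $2k$ registers of $U$.*

*Proof.* Note that $J\le L/4$. For $1\le i<J$, obtain $S_i$ from Lemma 3 with $t=2^i$. Let $U_0$ be the set of all registers, and let
$$U_i=U\cup S_i\cup\dots\cup S_{J-1}\quad(1\le i<J),\qquad U_J=U.$$
For $0\le i<J$, the matrix $Q_{U_{i+1}}$ is $2^{i+1}$-short. Let $G_i$ be the sum of its powers, and let $p_i$ be the restriction of $G_i$ to $U_i\times U_{i+1}$. Each $p_i$ is substochastic. By the strong Markov property,
$$G(x,w)=(p_0\cdots p_{J-1})(x,w),\qquad w\in U.$$

Let $a_0(z)$ be one plus the number of tokens at $z$, and define
$$a_{i+1}(z)=1+(a_iG_i)(z)\,\mathbf 1[z\in U_{i+1}]+2^{i+1}\,\mathbf 1[z\in U_{i+1}\setminus U].$$
These measures are computed by Lemma 2, and they satisfy $a_ip_i\le a_{i+1}$. Lemma 3 gives $2^i\,\mathbb E|U_i\setminus U|\le8L^2(M+\Phi(Q))$. Hence $\mathbb E\|a_J\|_1=\widetilde O(K+M+\Phi(Q))$. Declare $w\in U$ heavy if $a_J(w)>s$. This gives the stated count.

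Start with $k$ copies of every token. In generation $i=0,\dots,J-1$, apply Lemma 4 to $Q_{U_{i+1}}$ and $a_i$. The senders are the registers of $U_i\setminus U_{i+1}$, which have $a_i\ge2^i$, and their packets are their current copies. Each $w\in U_{i+1}$ keeps its own copies and takes each copy held by a sender $v$ independently with probability $\hat p_i(v,w)$. The senders then discard theirs. Put $\hat p_i=p_i$ on the rows in $U_{i+1}$.

We claim that, w.h.p., after $i$ generations:

- each register $v$ holds at most $(1+2/L)^ik\,a_i(v)$ copies;
- each token has at most $(1+2/L)^ik$ copies.

Given generation $i$, each new count is a sum of independent Bernoulli variables. Its mean is at most $(1+2/L)^ik\,a_{i+1}(w)$ in the first case and $(1+2/L)^ik$ in the second. Both bounds exceed $L^4$, so the Chernoff bound completes the induction. Since $(1+2/L)^J<2$, this justifies the packet sizes and proves (b) and the size bound in (a).

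It remains to show that the required tokens arrive. By (2),
$$\hat p_i(v,w)\ge(1-2/L)p_i(v,w)-3\rho_0a_{i+1}(w).$$
Replace the factors $p_i$ by $\hat p_i$ from left to right. The product on the left of the current factor is substochastic, and $a_{i+1}p_{i+1}\cdots p_{J-1}\le a_J$. For non-heavy $w$ with $G(x,w)\ge\theta$, it follows that
$$h:=(\hat p_0\cdots\hat p_{J-1})(x,w)\ge(1-2/L)^JG(x,w)-3J\rho_0a_J(w)\ge\theta/4.$$

Fix the matrices $\hat p_i$ and one initial copy at $x$. Let $Y_i$ be the expected number of its final descendants at $w$, given generation $i$. This is a martingale with $Y_0=h$. Given generation $i$, the variable $Y_{i+1}$ is a sum of independent variables in $[0,1]$, so its variance is at most $Y_i$. Therefore $\mathbb EY_J^2\le h^2+Jh$, and
$$\Pr(Y_J>0)\ge\frac h{J+1}\ge\frac\theta{4L}.$$
The $k=L^4/\theta$ initial copies evolve independently, so one succeeds w.h.p. ∎

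**Lemma 6 (tunnels).** *After the census, tunnels can be found for all but $4k$ of the non-heavy registers of $U$. Any subset of them can be installed, adding at most $2k$ registers per agent. This takes $\widetilde O(s)$ rounds in the sparse variant and $\widetilde O(sD)$ rounds in the general variant.*

*Proof.* Let $Z_w$ consist of the holder of $w$ and the agents all of whose tokens reached $w$. Then $|Z_w|=\widetilde O(s)$, and $G(y,w)<\theta$ for $y\notin Z_w$. Apart from the sets of its own registers, an agent belongs to at most $2k$ such sets. Applying this to agents 1 and 2 shows that at most $4k$ registers have $Z_w=\mathcal V$.

For any other $w$, strong connectivity gives a simple path inside $Z_w$ from the holder to an agent $e$ with $d'(e)>0$ out-neighbors outside $Z_w$. It suffices to find this path and $d'(e)$. Agent $e$ then broadcasts $Z_w$ and $d'(e)$, and each listener outside $Z_w$ takes the share $1/d'(e)$. On release, the holder also announces that the old row of $w$ is cancelled. Each agent takes part in $\widetilde O(1)$ searches, so all searches run together.

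*Sparse variant.* A token lists its origin, the two degrees of the origin, and one in-neighbor. The holder of $w$ thus knows all links entering members of $Z_w$ and all their out-degrees. It computes the path and $d'(e)$. It then streams the path, $Z_w$ and $d'(e)$ along the path, with each agent removing its own name and forwarding the rest. This takes $\widetilde O(s)$ rounds.

*General variant.* A token names its origin. The list $Z_w$ is flooded inside $Z_w$ in $D$ stages of $\widetilde O(s)$ rounds, and each member reached records a parent. Let $Y$ be the members within $D-1$ hops of the holder in this flood. All their out-neighbors in $Z_w$ are reached. A shortest path from the holder to an agent outside $Z_w$ shows that $d'(e)>0$ for some $e\in Y$.

Members can report $\widetilde O(1)$ words to the holder by repeating the census with the same copying decisions and new token contents. For an interval $I$ of identifiers announced by the holder, each member $x$ that was reached reports
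$$d_x^{\rm out}\,\mathbf 1[x\in Y\cap I]-\#\{\text{in-neighbors of }x\text{ in }Y\cap I\}.$$
The reports add up to $\sum_{e\in Y\cap I}d'(e)$. Bisection finds $e$ and $d'(e)$ in $O(\log n)$ repetitions. One more repetition reports the parents and hence the path, which the holder floods inside $Z_w$. ∎

### B. Growth of the loop weight

Tunnels may create new traps. The next two lemmas show that they create few.

**Lemma 7.** *Let $Q'$ be $2^{-1/H}$ times a substochastic matrix, and let $Q=Q'_{\{w\}}$. If the $Q'$-walk from $w$ returns to $w$ with probability $F$, then*
$$0\le\Phi(Q')-\Phi(Q)\le\frac H{\ln2}\sqrt F.$$

*Proof.* Write $\lambda=2^{-1/H}$. Let $F(\xi)=\sum_r\varphi_r\lambda^r\xi^r$ be the first-return generating function, so that $\sum_r\varphi_r\le1$ and $F(1)=F$. Cramer's rule gives
$$\frac1{1-F(\xi)}=\big[(I-\xi Q')^{-1}\big]_{ww}=\frac{\det(I-\xi Q)}{\det(I-\xi Q')}.$$
Since $-\ln\det(I-\xi Q)=\sum_{r\ge1}\xi^r\operatorname{tr}Q^r/r$, logarithmic differentiation at $\xi=1$ yields
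$$\Phi(Q')-\Phi(Q)=\frac{F'(1)}{1-F}.$$
The function $x\ln(1/x)$ is concave and vanishes at zero. By Jensen's inequality,
$$F'(1)=\frac H{\ln2}\sum_r\varphi_r\lambda^r\ln\lambda^{-r}\le\frac H{\ln2}F\ln\frac1F.$$
Finally, $\sqrt F\ln(1/F)\le1-F$, because the geometric mean of $F$ and $1$ is at most their logarithmic mean. ∎

**Lemma 8.** *Phase 1 takes $\widetilde O(s)$ rounds in the sparse variant and $\widetilde O(sD)$ rounds in the general variant. W.h.p., each agent has $\widetilde O(1)$ registers and the final matrix $P_T$ is $s$-short. With probability at least $1/2$, also $|T|=\widetilde O(K/s)$.*

*Proof.* In the analysis, stop the process at the first failure of a high-probability event. There are at most $L^{12}$ batches. By Lemma 6, each agent has at most $1+2kL^{12}$ registers, so $M\le\overline M:=n(1+2kL^{12})$. The running time follows. A register stays pending through $L/\theta$ batches with probability at most $e^{-L}$, so w.h.p. each stage ends with $S$ empty.

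Consider the stage with horizon $H$. Let $\Phi_0=\Phi(2^{-2/H}P_T)$ at its start. By Lemma 3,
$$\mathbb E|S|\le8L^3(\overline M+\Phi_0)/H.$$
Stop the registers of $S$ and change the discount to $2^{-1/H}$. Closed walks shorter than $t=\lceil H/(2L)\rceil$ gain a factor of at most $1+1/L$. The rows of $P_{T\cup S}^t$ sum to at most $2\cdot2^{-L/2}$, so longer closed walks have negligible total weight. The loop weight before the first batch is therefore at most $(1+1/L)\Phi_0+1$.

In a batch, condition on the census and the tunnels, and let $I$ be the released set. Adding tunnel registers creates no closed walk while their sources are stopped. Release the members of $I$ one at a time.

Let $\nu_w$ be the exit distribution of the tunnel of $w$. To return to $w$, a walk leaving this tunnel must first meet $U$ at a member of $I$. Its return probability thus satisfies
$$F_w\le\sum_{w'\in I}(\nu_wG)(w').$$
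The term $w'=w$ is less than $\theta$, by the definition of a tunnel. Every other register belongs to $I$ with probability at most $\theta$, independently of $w$, and $\sum_{w'\in U}(\nu_wG)(w')\le1$. Hence $\mathbb E[F_w\mid w\in I]\le2\theta$.

By Lemma 7 and Jensen's inequality, each release adds at most $3H\sqrt\theta$ to the loop weight in expectation. Each member of $S$ is released at most once in the stage. The expected total increase is at most
$$3H\sqrt\theta\;\mathbb E|S|\le24L^{-2}(\overline M+\Phi_0)\le(\overline M+\Phi_0)/L.$$
A stage therefore multiplies $\mathbb E[\overline M+\Phi]$ by at most $1+3/L$. Initially $\Phi\le n$, and there are at most $L/4$ stages. Thus $\mathbb E\Phi=O(\overline M)$ at every batch and at the end.

By Lemmas 5 and 6, each batch creates $\widetilde O(K/s)$ sinks in expectation. So does the final use of Lemma 3, which also makes $P_T$ $s$-short. Markov's inequality completes the proof. ∎

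### C. Main result

**Theorem 1.** *Let Assumptions 1–4 hold. W.h.p., THAW constructs a primitive, exactly column-stochastic $n\times n$ matrix $B$, positive on the diagonal and on every link, with*
$$t_{\rm mix}=O((s+D)\log n).$$
*It takes $\widetilde O(s+mD/s)$ rounds in the sparse variant and $\widetilde O(sD+nD/s)$ rounds in the general variant. In particular, the design time and the mixing time can both be made $\widetilde O(\min\{\sqrt{mD},D\sqrt n\})$.*

*Proof.* After Phase 1, the agents list the holders of sinks by repeated minimum-consensus, at $D$ rounds per holder. If the list exceeds the bound of Lemma 8, they abandon it and restart. W.h.p., one of $L$ trials succeeds.

*Phase 2.* For each listed agent $v$, a flood from $v$ builds a shortest-path out-tree. In the $r$th of the next $D$ rounds, every agent broadcasts the name of its $r$th ancestor. Agent 1 thus learns a shortest path from $v$, and it floods this path in $O(D)$ pipelined rounds. The total cost is $\widetilde O(KD/s)$.

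Each agent on these paths adds one *express register*, which passes everything to the express register of its successor on the first such path. Each sink passes everything to the express register of its holder. Let $\omega$ be the express register of agent 1. Express steps decrease the distance to agent 1, so $Q=P_{\{\omega\}}$ is $t_0$-short for $t_0=s+D+1$.

*Phase 3.* Let $\beta=2^{1/(2t_0)}$. The measure $g=\mathbf 1^\top\sum_r(\beta Q)^r$ satisfies
$$g=\mathbf 1^\top+\beta gQ,\qquad\|g\|_1\le8Mt_0.$$
In $\widetilde O(t_0)$ rounds of iteration, the agents obtain an $O(L)$-bit approximation, again called $g$, with $g\ge1/2$, $\beta gQ\le g$ and $\|g\|_1\le9Mt_0$.

Write $z\in j$ if agent $j$ holds $z$, and let $\bar g(j)=\sum_{z\in j}g(z)$. Define $\bar P(1,1)=1$ and
$$\bar P(j,i)=\frac1{\bar g(j)}\sum_{z\in j}\sum_{z'\in i}g(z)P(z,z'),\qquad j\ne1.$$
This matrix is exactly stochastic. Agent $i$ can compute $\bar P(j,i)$ once $j$ has broadcast its values of $g$.

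Let $\bar Q$ be the restriction of $\bar P$ to $\mathcal V\setminus\{1\}$. Summing $\beta gQ\le g$ over the registers of each agent gives $\bar g\bar Q\le\beta^{-1}\bar g$ on this set. For $t=2Lt_0$, the walk from any $j\neq1$ therefore avoids agent 1 for $t$ steps with probability at most
$$\beta^{-t}\|g\|_1/\bar g(j)\le18Mt_02^{-L}\le1/8.$$

Finally, let $P^{\rm unif}$ split evenly over each agent and its out-neighbors, and set
$$B^\top=\Big(1-\frac1{8t}\Big)\bar P+\frac1{8t}P^{\rm unif}.$$
From every start, this chain is at agent 1 at time $t$ with probability at least $3/4$. Hence $t_{\rm mix}\le t$. The last claim follows by taking $s$ of order $\sqrt{mD}$ or $\sqrt n$. ∎

The matrix $B$ is an ordinary static weight matrix, so the methods of [4]–[7], [9] can use it without modification.

## VI. Lower Bounds

### A. Known out-degrees

The hard graphs contain mazes whose correct turns are visible only from downstream. The agents that must choose a turn can learn it only through agent 1 or around a long cycle.

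**Theorem 2.** *Let $C\log n\le D\le cn$ and $\tau\le2^{D/9}$. Suppose an $R$-round randomized algorithm, under Assumptions 1–4, works on all digraphs with degrees at most five and diameter at most $D$.*

*(a) If it constructs column-stochastic weights with $t_{\rm mix}\le\tau$, then*
$$bR\,(\min\{R,\tau\}+D)\ge c\,nD.$$

*(b) If it constructs doubly-stochastic weights with $t_{\rm mix}\le\tau$, then $bR\ge cn$.*

*Proof.* Let $\ell=\lfloor D/4\rfloor$. For large $C$, we have $n\le2^{\ell/4}$ and $\tau2^{-\ell/2}\le1/8$.

*The graphs.* A *strand* has levels $j=1,\dots,q\ell$, grouped into $q$ consecutive *mazes* of $\ell$ levels. Level $j$ has three agents $c_j,u_j^0,u_j^1$. An independent fair bit $\beta_j$ makes $u_j^{\beta_j}$ *open* and the other one *closed*. The links are as follows:

- Each $c_j$ links to $c_{j+1}$.
- Both $u_j^0$ and $u_j^1$ hear a single agent, their *feeder*. The feeder is $c_{j-1}$ if level $j$ starts a maze, and the open agent of level $j-1$ otherwise.
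- The closed agent of level $j$ links to $c_j$ and $c_{j+1}$.
- If level $j$ ends a maze, its open agent links to $c_j$ and has one *exit* link.

In a *ring*, levels are taken modulo $q\ell$. A *chain* has two further agents, $c_0$ and $c_{q\ell+1}$, and the latter has an exit link. Every $u_j^0,u_j^1$ has out-degree two, so no out-degree depends on the bits.

Take strands containing at most $n/4$ agents in total. Divide the other agents, apart from agent 1, into two balanced binary trees of nearly equal size. One is directed away from agent 1 and the other toward it. Each out-tree node links to one in-tree node, with every in-tree node receiving one or two such links. The first feeder of each maze hears its own out-tree node, and each exit leads to its own in-tree node. All degrees are at most five, and the diameter is at most $3\ell+O(\log n)\le D$.

*Fixing the feedback.* Fix the random bits of all agents. Also fix one of the $2^{bR}$ possible strings $\sigma$ of broadcasts by agent 1, and run the other agents against $\sigma$. The outputs in a strand then depend only on the hidden bits of that strand.

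Let $w_j^0,w_j^1$ be the weights that $u_j^0,u_j^1$ assign to their feeder. Define
$$r_j=\frac{w_j^{\beta_j}}{w_j^0+w_j^1},$$
with $0/0=0$. The *transmission* of a maze is the product of its $r_j$.

In a chain, $w_j^0$ and $w_j^1$ do not depend on $\beta_{j'}$ for any $j'\ge j$. In a ring with $(q-1)\ell>R$, the same holds for the levels $j'\ge j$ of the same maze, since their influence cannot travel around the ring in time. Averaging over the bits from last to first gives
$$\mathbb E\prod_{j\in\mathcal J}r_j\le2^{-|\mathcal J|}, \tag{3}$$
where $\mathcal J$ is the set of levels of one maze or of an entire chain.

*Part (a).* Suppose the inequality fails. Set
$$q=\lceil\min\{R,\tau\}/\ell\rceil+2,\qquad N=\lfloor n/(16q\ell)\rfloor.$$
Use $N$ rings if $R\le\tau$, and $N$ chains otherwise. For small $c$, we have $N\ge2$ and $bR\le\ell N/16$.

Call a strand *sealed* if all its transmissions are at most $2^{-\ell/2}$. For fixed $\sigma$, (3) and Markov's inequality show that a strand is unsealed with probability at most $q2^{-\ell/2}\le2^{-\ell/4}$. These events are independent across strands. The probability that some $\sigma$ leaves fewer than two sealed strands is therefore at most
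$$2^{bR}\,N\,2^{-\ell(N-1)/4}<1/3.$$
This covers the string that agent 1 actually sends.

Suppose the output $B$ is column-stochastic and two strands are sealed. A $B^\top$-walk that enters a maze reaches its exit with probability at most the transmission, since a closed agent can only pass it to the $c$-agents. A walk from the start of a chain cannot reach its end in $\tau$ steps. Thus, a walk from the start of a sealed strand leaves that strand within $\tau$ steps with probability at most $\tau2^{-\ell/2}\le1/8$. Two rows of $(B^\top)^\tau$ are then at distance at least $3/4$, so $t_{\rm mix}>\tau$.

The algorithm succeeds with probability below $1/3$ over the hidden bits, for every fixing of its own randomness. It therefore fails the requirement on some fixed graph.

*Part (b).* Use one chain with $q=\lfloor n/(16\ell)\rfloor$, so that $q\ell\ge n/32$. For fixed $\sigma$, (3) shows that all transmissions exceed $2^{-\ell/2}$ with probability at most $2^{-q\ell/2}$. If $bR\le n/100$, a union bound over $\sigma$ shows that, with probability above $2/3$, some maze has transmission at most $2^{-\ell/2}$.

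In a doubly-stochastic matrix, the off-diagonal weight entering an agent equals the off-diagonal weight leaving it. Apply this successively to the open agents of that maze. The weight entering the last open agent, and the weight leaving it, are both at most $2^{-\ell/2}$. Within $\tau$ steps, a walk started there leaves with probability at most $1/8$, and a walk started elsewhere arrives with probability at most $1/8$. Hence $t_{\rm mix}>\tau$, and we conclude as in (a). ∎

The proof of (b) uses only the balance equations. It therefore also applies to weight balancing [11]–[13]: with fewer than $cn/b$ rounds, positive balanced weights must in the worst case differ by a factor $2^{\Omega(D)}$.

### B. Unknown out-degrees

The next bound is an application of the task allocation bound of [15]. We include a short proof.

**Proposition 2.** *Without Assumption 4, constructing any primitive column-stochastic matrix takes $\Omega(n/b)$ rounds, even with degrees at most five and diameter $O(\log n)$.*

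*Proof.* Let $N=\lfloor n/6\rfloor$. Alice and Bob hold sets $X,Y$ with $X\cup Y=\{1,\dots,N\}$. Each owns a binary in-tree of $N$ nodes leading to agent 1. There are also $N$ *task agents*, and the remaining agents form a binary out-tree from agent 1.

Each out-tree node links to one in-tree node, with every in-tree node receiving one or two such links. Task agent $v$ hears its own out-tree node. It is heard by node $v$ of Alice's tree if $v\in X$, and by node $v$ of Bob's tree if $v\in Y$.

The task agents do not know their out-degrees. With shared randomness, both players can therefore simulate everything outside the two in-trees by exchanging the $2b$ bits sent by the tree roots in each round.

In a correct output, the weights that the two trees assign to task $v$ add up to $1-b_{vv}>0$, a number known to both players. Alice claims $v$ if her weight is at least half of this number, and Bob claims $v$ if his is more than half. Each task is claimed by exactly one player who holds it.

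Now attach a bit $u_v$ to each task, visible to the players who hold it. With two more bits of communication, they learn the parity of $\sum_vu_v$. Index each player's view of one task by $0$, $1$, or "not held". The six possible pairs of views, with signs $(-1)^{u_v}$, form the matrix
$$\begin{pmatrix}1&0&1\\0&-1&-1\\1&-1&0\end{pmatrix},$$
whose spectral norm is $\sqrt3$. If the tasks are independent and uniform on these six pairs, every rectangle has signed measure at most $3^{N/2}3^N/6^N$ in absolute value. Success with probability $2/3$ thus requires $2^{2bR+2}(\sqrt3/2)^N\ge1/3$. ∎

Combining these results gives the classification stated in the introduction.

**Corollary 1.** *Consider digraphs with degrees at most five. Let $b=\Theta(\log n)$, $C\log n\le D\le cn$, and $CD\log n\le\tau\le2^{D/9}$. The number of rounds needed to construct weights with $t_{\rm mix}\le\tau$ is:*

- *$O(D)$ for row-stochastic weights;*
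- *$\widetilde\Theta(\sqrt{nD}+nD/\tau)$ for column-stochastic weights with Assumption 4, and $\widetilde\Theta(n)$ without it;*
- *$\widetilde\Theta(n)$ for doubly-stochastic weights with or without Assumption 4, provided $\tau\ge n^4$.*

*Proof.* For the upper bounds, use Proposition 1 and the sparse variant of Theorem 1 with $s$ a sufficiently small constant multiple of $\min\{\sqrt{nD},\tau/\log n\}$. The lower bounds are Theorem 2 and Proposition 2. ∎

## VII. Conclusions

The three types of weights used over directed graphs are separated by polynomial factors in the time needed to construct them. On bounded-degree networks of polylogarithmic diameter with known out-degrees, the costs are polylogarithmic, about $\sqrt n$, and about $n$. This gives a quantitative form to the comparison that motivates FROST.

The results have three limitations. The logarithmic factors in THAW are large, so it establishes the complexity of the problem and is not yet a practical procedure. On dense graphs, the bounds for column-stochastic weights match only at polylogarithmic diameter. Finally, the lower bounds concern the construction of a weight matrix and do not restrict optimization methods that work without one.

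## References

[1] R. Xin, C. Xi, and U. A. Khan, "FROST – Fast row-stochastic optimization with uncoordinated step-sizes," arXiv:1803.09169, 2018.

[2] A. Nedić and A. Ozdaglar, "Distributed subgradient methods for multi-agent optimization," *IEEE Trans. Automatic Control*, 2009.

[3] G. Qu and N. Li, "Harnessing smoothness to accelerate distributed optimization," *IEEE Trans. Control of Network Systems*, 2018.

[4] D. Kempe, A. Dobra, and J. Gehrke, "Gossip-based computation of aggregate information," *FOCS*, 2003.

[5] A. Nedić and A. Olshevsky, "Distributed optimization over time-varying directed graphs," *IEEE Trans. Automatic Control*, 2015.

[6] A. Nedić, A. Olshevsky, and W. Shi, "Achieving geometric convergence for distributed optimization over time-varying graphs," *SIAM J. Optimization*, 2017.

[7] R. Xin and U. A. Khan, "A linear algorithm for optimization over directed graphs with geometric convergence," *IEEE Control Systems Letters*, 2018.

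[8] V. S. Mai and E. H. Abed, "Distributed optimization over weighted directed graphs using row stochastic matrix," *ACC*, 2016.

[9] L. Liang, X. Huang, R. Xin, and K. Yuan, "Understanding the influence of digraphs on decentralized optimization: Effective metrics, lower bound, and optimal algorithm," arXiv:2312.04928, 2023.

[10] L. Liang, X. Chen, G. Luo, and K. Yuan, "Achieving linear speedup and near-optimal complexity for decentralized optimization over row-stochastic networks," *ICML*, 2025.

[11] B. Gharesifard and J. Cortés, "Distributed strategies for generating weight-balanced and doubly stochastic digraphs," *European J. Control*, 2012.

[12] A. I. Rikos, T. Charalambous, and C. N. Hadjicostis, "Distributed weight balancing over digraphs," *IEEE Trans. Control of Network Systems*, 2014.

[13] C.-S. Lee, N. Michelusi, and G. Scutari, "Finite rate distributed weight-balancing and average consensus over digraphs," arXiv:1901.00611, 2019.

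[14] F. Kuhn and R. Oshman, "The complexity of data aggregation in directed networks," *DISC*, 2011.

[15] A. Drucker, F. Kuhn, and R. Oshman, "The communication complexity of distributed task allocation," *PODC*, 2012.

[16] J. A. Garay, S. Kutten, and D. Peleg, "A sublinear time distributed algorithm for minimum-weight spanning trees," *SIAM J. Computing*, 1998.

[17] E. Gafni and Y. Afek, "Election and traversal in unidirectional networks," *PODC*, 1984.

[18] F. Chen, L. Lovász, and I. Pak, "Lifting Markov chains to speed up mixing," *STOC*, 1999.

[19] F. T. Leighton, B. M. Maggs, and S. B. Rao, "Packet routing and job-shop scheduling in O(congestion + dilation) steps," *Combinatorica*, 1994.

[20] R. A. Holley and T. M. Liggett, "Ergodic theorems for weakly interacting infinite systems and the voter model," *Annals of Probability*, 1975.

[21] G. F. Lawler and V. Limic, *Random Walk: A Modern Introduction*, Cambridge University Press, 2010.

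[22] M. L. Puterman, *Markov Decision Processes*, Wiley, 1994.

[23] A. Das Sarma et al., "Distributed verification and hardness of distributed approximation," *SIAM J. Computing*, 2012.
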